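# THE TIGHT DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY BY A COMPARISON OF VOLUMES

Claude

*Autonomous unpublished manuscript*

We give a one-page proof that the empirical distribution function $\hat F_n$ of $n$ i.i.d. real random variables with distribution function $F$ satisfies

$$P\Big(\sqrt n\,\sup_x\big(\hat F_n(x)-F(x)\big)>\lambda\Big)\le \exp(-2\lambda^2)$$

for all $n\ge1$ and $\lambda>0$. The inequality is due to Massart (1990), whose restriction on $\lambda$ was removed by Reeve (2024). We compare volumes in two nested cubes, choose the larger cube explicitly using the convexity of $s/(e^s-1)$, and conclude with Hoeffding's lemma. The proof needs no martingale, minimax argument, exact distribution or numerical verification.

*AMS 2020 subject classifications.* Primary 60E15; secondary 62G30.

*Key words and phrases.* Empirical distribution function, Kolmogorov–Smirnov statistics, Chernoff bound.

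## 1. Introduction

Consider an i.i.d. sample $x_1,\dots,x_n$ from an arbitrary distribution function $F$ on $\mathbb R$, and write $\hat F_n(x)$ for the proportion of the sample lying in $(-\infty,x]$. The Kolmogorov–Smirnov statistics are

$$D_n^+=\sqrt n\,\sup_x\big(\hat F_n(x)-F(x)\big),\qquad D_n^-=\sqrt n\,\sup_x\big(F(x)-\hat F_n(x)\big)$$

and $D_n=\max(D_n^+,D_n^-)$. For continuous $F$ and $\lambda>0$, the limit theorems of Smirnov (1944) and Kolmogorov (1933) read

$$P(D_n^\pm>\lambda)\to e^{-2\lambda^2},\qquad P(D_n>\lambda)\to2\sum_{k\ge1}(-1)^{k+1}e^{-2k^2\lambda^2}.\tag{1.1}$$

Dvoretzky, Kiefer and Wolfowitz (1956) showed that the first limit, multiplied by an absolute constant, is an upper bound for every $n$. The conjecture that this constant is 1 goes back to Birnbaum and McCarty (1958). Massart (1990) established it for $\lambda\ge\min\{\sqrt{(\log2)/2},\ 1.0841\,n^{-1/6}\}$. He compared Smirnov's exact formula, term by term, with a first-passage density of the Brownian bridge, and used a computer for $n\le38$.

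Reeve (2024) found a much shorter argument, which covers all $\lambda>0$ and also gives local bounds. He applies Doob's inequality to the reverse martingale

$$(1+a)^{-n}\big(1+a/F(x)\big)^{n\hat F_n(x)}.\tag{1.2}$$

The main work is then to find a single $a>0$ that suits every $x$. Reeve obtains it as a coordinate of a saddle point, constructed from two implicitly defined functions and a fixed point argument, and finishes with an inequality of Pinsker type. More recently, Le Boudec (2026) gave an elementary proof of Massart's inequality, which he describes as simpler and less technical than Reeve's. We have seen only part of the abstract of that paper, so we cannot compare the two proofs in detail, and we claim no priority for any step they may share.

In the proof below, the additivity of volume takes the place of the martingale and the maximal inequality. The saddle point problem does not arise, because $a$ is the solution of a linear equation.

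**THEOREM 1.** *For every distribution function $F$, every $n\ge1$ and every $\lambda>0$,*

$$P(D_n^+>\lambda)\le e^{-2\lambda^2}\qquad\text{and}\qquad P(D_n^->\lambda)\le e^{-2\lambda^2}.\tag{1.3}$$

Adding the two bounds gives the two-sided inequality.

**COROLLARY 1.** *Under the same assumptions, $P(D_n>\lambda)\le2e^{-2\lambda^2}$.*

**COMMENT 1.** These statements contain Theorem 1 and Corollary 1 of Massart (1990). By (1.1), neither of the leading constants 1 and 2 can be lowered.

**COMMENT 2.** Several ingredients come from earlier work.

(i) Proposition 1 below is the bound that Doob's inequality yields for (1.2), and the idea of using this family of bounds is Reeve's. The convexity in Lemma 1 rests on the same elementary inequality as a concavity property in his paper.

(ii) Splitting an event according to the first or last crossing of a boundary is classical in exact computations for order statistics. For the related generating functions and polynomial identities, see Whittle (1961) and Denuit, Lefèvre and Picard (2003).

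(iii) Inequality (2.5) is the lemma of Hoeffding (1963). We include its short proof.

A different value of the one free parameter in the proof recovers a sharper exponent, which also follows from Theorem 1 of Reeve (2024). For $\varepsilon>0$ and $0<p<1-\varepsilon$, put

$$h(p,\varepsilon)=(p+\varepsilon)\log\frac{p+\varepsilon}{p}+(1-p-\varepsilon)\log\frac{1-p-\varepsilon}{1-p}.$$

**THEOREM 2.** *For every distribution function $F$, every $n\ge1$ and every $\varepsilon\in(0,1)$,*

$$P\big(D_n^\pm>\varepsilon\sqrt n\big)\le\exp\Big(-n\inf_{0<p<1-\varepsilon}h(p,\varepsilon)\Big).$$

Theorem 2 is not used in the proof of Theorem 1.

## 2. Proof of the main result

Put $\varepsilon=\lambda/\sqrt n$. Since $D_n^\pm\le\sqrt n$, only the case $\varepsilon<1$ needs proof. Throughout, $k$ ranges over the integers with $n\varepsilon<k\le n$, and

$$t_k=\frac kn-\varepsilon>0.$$

Write $u_{(1)}\le\dots\le u_{(n)}$ for the ordered coordinates of $u\in\mathbb R^n$, and let

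$$A=\{u\in[0,1]^n:\ u_{(k)}<t_k\text{ for some }k\}.$$

By the quantile transformation, we may suppose that there are independent uniform variables $U_1,\dots,U_n$ on $(0,1)$ such that $x_i\le x$ exactly when $U_i\le F(x)$. If $\hat F_n(x)-F(x)>\varepsilon$, then $k=n\hat F_n(x)$ of the $U_i$ are at most $F(x)<t_k$. If $F(x)-\hat F_n(x)>\varepsilon$, then $k=n(1-\hat F_n(x))$ of the $1-U_i$ are less than $1-F(x)<t_k$. Both $(U_i)$ and $(1-U_i)$ are uniform on the unit cube, so

$$P(D_n^\pm>\lambda)\le\operatorname{vol}(A).\tag{2.1}$$

The idea is to enlarge the cube to $[-a,1]^n$. The set $A$ splits into pieces, each of which grows by a known factor, and the enlarged pieces must still fit in the larger cube.

**PROPOSITION 1.** *For every $a>0$,*

$$\operatorname{vol}(A)\le(1+a)^n\max_k\Big(\frac{t_k}{t_k+a}\Big)^k.$$

**PROOF.** For $a\ge0$, let

$$A_k(a)=\{u\in[-a,1]^n:\ u_{(k)}<t_k,\ \text{and}\ u_{(j)}\ge t_j\text{ for all }j>k\}.$$

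For fixed $a$ these sets are disjoint, and $A$ is the union of the $A_k(0)$.

Since $t_j$ increases with $j$, a point belongs to $A_k(a)$ if and only if exactly $k$ of its coordinates lie in $[-a,t_k)$ and the other $n-k$, once ordered, lie in $[t_{k+1},1],\dots,[t_n,1]$ respectively. The condition on these other coordinates does not involve $a$. Therefore

$$\operatorname{vol}(A_k(a))=c_k\,(t_k+a)^k,$$

where $c_k$ does not depend on $a$. It follows that

$$\operatorname{vol}(A)=\sum_kc_k\,t_k^k=\sum_k\Big(\frac{t_k}{t_k+a}\Big)^k\operatorname{vol}(A_k(a)).$$

By disjointness, the volumes on the right add up to at most $(1+a)^n$. □

As $k=n(t_k+\varepsilon)$, we now need a lower bound for $(t+\varepsilon)\log(1+a/t)$ that is uniform in $t$. Locating the minimum for a given $a$ would mean solving a transcendental equation. Instead, we prescribe the value $\theta$ of $\log(1+a/t)$ at the minimum and solve for $a$.

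**LEMMA 1.** *Let $\varepsilon,\theta>0$. The numbers*

$$a=\frac{\varepsilon\,(e^\theta-1)^2}{\theta e^\theta-e^\theta+1},\qquad p=\frac{a}{e^\theta-1}\tag{2.2}$$

*are positive, and*

$$(t+\varepsilon)\log(1+a/t)\ge(p+\varepsilon)\,\theta\qquad\text{for all }t>0.\tag{2.3}$$

**PROOF.** For $s>0$, let $b(s)=s/(e^s-1)$. Then

$$b'(s)=-\frac{se^s-e^s+1}{(e^s-1)^2}<0,\qquad b''(s)=\frac{e^s\big(s(e^s+1)-2(e^s-1)\big)}{(e^s-1)^3}>0,$$

because $1-e^{-s}<s$ and $\tanh(s/2)<s/2$, respectively. Thus $a=-\varepsilon/b'(\theta)>0$, and the convex function $g(s)=a\,b(s)+\varepsilon s$ satisfies $g'(\theta)=0$. It is therefore smallest at $\theta$.

Given $t>0$, take $s=\log(1+a/t)$, so that $t=a/(e^s-1)$. Then

$$(t+\varepsilon)s=g(s)\ge g(\theta)=(p+\varepsilon)\theta.\qquad\square$$

**PROOF OF THEOREM 1.** Fix $\theta>0$, take $a$ and $p$ from (2.2), and set

$$L(y)=\log\big(1+p(e^y-1)\big),\qquad y\ge0.$$

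Then $L(\theta)=\log(1+a)$, so (2.1), Proposition 1 and (2.3) give

$$P(D_n^\pm>\lambda)\le\exp\Big(n\big[L(\theta)-(p+\varepsilon)\theta\big]\Big).\tag{2.4}$$

Whatever the value of $p>0$, we have $L(0)=0$, $L'(0)=p$ and $L''=L'(1-L')\le\frac14$. By Taylor's formula,

$$L(\theta)\le p\theta+\theta^2/8.\tag{2.5}$$

The bracket in (2.4) is thus at most $\theta^2/8-\varepsilon\theta$, which equals $-2\varepsilon^2$ for $\theta=4\varepsilon$. Since $n\varepsilon^2=\lambda^2$, this proves (1.3). □

**COMMENT 3.** When $p\le1$, the right-hand side of (2.4) is the Chernoff bound with parameter $\theta$ for $P(S>n(p+\varepsilon))$, where $S$ is binomial with parameters $n$ and $p$. So the supremum over all points obeys the Chernoff bound for one suitably chosen point. Theorem 2 follows by making $\theta$ the optimal parameter for that point.

**PROOF OF THEOREM 2.** Let $a$ and $p$ depend on $\theta$ as in (2.2), and put $r=p+\varepsilon$. From (2.2),

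$$r=p\,e^\theta\,b(\theta),\qquad(1+a)\,b(\theta)=b(\theta)+\frac{\varepsilon\,\theta\,(e^\theta-1)}{\theta e^\theta-e^\theta+1}.$$

The last expression is continuous in $\theta$. It tends to $1+2\varepsilon$ as $\theta\to0$ and to $\varepsilon<1$ as $\theta\to\infty$, so we may choose $\theta$ for which it equals 1. For this choice,

$$r=\frac{p\,e^\theta}{1+a},\qquad1-r=\frac{1-p}{1+a}.$$

The second identity gives $a(1-r)=r-p=\varepsilon$, so $r<1$ and $0<p<1-\varepsilon$. The two identities together give

$$h(p,\varepsilon)=r\theta-\log(1+a)=(p+\varepsilon)\theta-L(\theta).$$

Hence the right-hand side of (2.4) equals $\exp(-n\,h(p,\varepsilon))$. □
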